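# Entropy Estimation on Infinite Alphabets: The Exact Tail Condition for Efficiency and Sharp Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesner showed that Shannon entropy on a countable alphabet can be estimated with mean squared error $O(1/n)$ when the ranked probabilities are $O(j^{-2})$, and efficiently when they are $o(j^{-2})$. Heavier tails were left open. We replace both conditions by necessary and sufficient ones, valid for an arbitrary tail bound $p_{(j)}\le f_j$. Let $S_k=\sum_{j\le k}1/(j\sqrt{f_j})$. The minimax risk has order $1/n$ if and only if $S_k\gtrsim k/\sqrt{\log k}$. Uniformly efficient estimation is possible if and only if $S_k\sqrt{\log k}/k\to\infty$. One bias-corrected harmonic estimator, which does not know $f$, achieves each goal whenever it is achievable. The same sum characterizes the slower polynomial rates. For regularly varying tails of any index $\alpha\in(0,1)$, we also determine the minimax risk up to a factor $1+o(1)$.

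## I. Introduction

On an infinite alphabet, part of the entropy is carried by symbols that a sample rarely or never contains. Any guarantee of accuracy therefore needs an assumption on the tail. Mesner [1] proved that quadratic decay suffices for the parametric rate, and asked whether a bias correction could extend this rate to heavier tails.

This paper determines exactly which tail bounds allow the parametric rate (Theorem I.1) and which allow efficiency (Theorem I.2). The answer depends on the shape of the bound as well as its size. The smooth bound $j^{-2}\log^{1.1}j$ rules out the rate $1/n$, yet efficient estimation is possible under some bounds that reach $j^{-2}\log^{2.9}j$ infinitely often. For regularly varying bounds we also find the leading constant of the risk, including at the threshold where bias and variance both contribute (Theorem I.3).

**Notation.** Distributions are on $\mathbb N$ and have finite entropy $H(p)$. Their ranked probabilities are $p_{(1)}\ge p_{(2)}\ge\cdots$, and $V(p)=\operatorname{Var}[\log p(X)]$. In an i.i.d. sample $X_1,\dots,X_n$, symbol $j$ occurs $N_j$ times. We put $\Phi_m=\#\{j:N_j=m\}$ and $\Phi_+=\sum_{m\ge1}\Phi_m$, and

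$$J(m)=\sum_{i\le m}\frac1i,\qquad \operatorname{poi}(m;\lambda)=\frac{e^{-\lambda}\lambda^m}{m!},\qquad \pi_m(p)=\sum_j\operatorname{poi}(m;np_j),\qquad E_1(u)=\int_u^\infty\frac{e^{-t}}t\,dt .$$

The oracle average is $H^*=-\frac1n\sum_i\log p(X_i)$. Constants $c,C$ may change from line to line.

### A. Background and Prior Work

Antos and Kontoyiannis [2] showed that no rate holds for all distributions, and analyzed the plug-in estimator under power tails. Hashino and Tsukuda [3] recently found its exact asymptotic bias under regular variation. Cohen et al. [4] gave bounds under moment conditions.

The closest work is [1], which studies the harmonic estimator

$$\hat H=\frac1n\sum_{j:N_j\ge1}N_j\,[J(n-1)-J(N_j-1)].$$

This statistic coincides with Zhang's estimator [5], [6]. Sufficient conditions for asymptotic normality of this and related estimators appear in [7]–[9], and Berry–Esseen bounds in [10]. Those conditions concern particular estimators, whereas ours are necessary for every estimator.

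On $k$ symbols, the nonparametric part of the minimax error has order $k/(n\log k)$ [11]–[13]. Adaptive and distribution-wise versions of this logarithmic gain are given in [14], [15]. These results suggest the order of the risk under power tails, but they give neither our criterion nor the leading constant.

Several of our tools are borrowed. Optimizing over distributions that fit the observed $\Phi_m$ goes back to Efron and Thisted [16] and Valiant and Valiant [11], and taking the smallest plausible value is one-sided inference in Donoho's sense [17]. Reducing risk to a modulus of continuity follows [18], [19]. Lower bounds from two priors are used in [12], [13], [20], and Cai and Low [20] obtained an exact constant from an approximation problem in a Gaussian model.

The sum $S_k$ is a logarithmic integral of the kind found in the gap theorems of Levinson and Beurling [21]. Our lower bound uses the classical product of sinc functions [22]. The multiplier in our upper bound is related to superoscillating functions [23].

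### B. Main Results

An *envelope* is a nonincreasing sequence $f_j\in(0,1]$ with $1<\sum_jf_j<\infty$. Define

$$\mathcal P(f)=\{p:\ p_{(j)}\le f_j\text{ for all }j\},\qquad R_n(f)=\inf_{\check H}\sup_{p\in\mathcal P(f)}\mathbb E_p[\check H-H(p)]^2,\qquad V(f)=\sup_{p\in\mathcal P(f)}V(p).$$

The ranking of the symbols is unknown. The class in [1] corresponds to $f_j=\min(1,Cj^{-2})$. Let $G(x)=\#\{j:f_j>x\}$ and

$$S_k=\sum_{j\le k}\frac1{j\sqrt{f_j}}=\int_0^\infty\frac{[J(k)-J(G(z^2))]_+}{z^2}\,dz,\qquad \Gamma(f)=\limsup_{k\to\infty}\frac{k^2}{S_k^2\log k}.$$

Under a distribution $q$, the harmonic estimator falls short on average by about $b(q)=\sum_jq_jE_1(nq_j)$. We add back the smallest shortfall compatible with the data:

$$\mathcal Q=\Big\{q:\max_{1\le m\le\log^2n}|\pi_m(q)-\Phi_m|\le\sqrt{\Phi_+}\log^3n\Big\},\qquad \tilde H=\hat H+\min\Big\{1,\inf_{q\in\mathcal Q}b(q)\Big\}.$$

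**Theorem I.1 ($L_2$-minimax rate).** *There are universal constants $0<c<C$ such that, for every envelope,*

$$V(f)+c\,\Gamma(f)\le\limsup_{n} nR_n(f)\le\limsup_n\ n\!\sup_{p\in\mathcal P(f)}\!\mathbb E_p[\tilde H-H(p)]^2\le V(f)+C\,\Gamma(f).$$

*Also $\liminf_n nR_n(f)\ge V(f)>0$, and $R_n(f)\asymp1/n$ if and only if $\Gamma(f)<\infty$.*

**Theorem I.2 (Semiparametric efficiency).** *For an envelope with $V(f)<\infty$, the following are equivalent:*

1. *$\Gamma(f)=0$.*
2. *$nR_n(f)\to V(f)$.*
3. *For some estimator $\check H$, the bounded Lipschitz distance between the law of $\sqrt n[\check H-H(p)]$ and $N(0,V(p))$ tends to zero uniformly on $\mathcal P(f)$.*

*When they hold, $\sup_{p\in\mathcal P(f)}n\,\mathbb E_p(\tilde H-H^*)^2\to0$, and $\tilde H$ satisfies 3.*

The exact risk involves one extremal constant. For a measure $\nu$ on $(0,\infty)$, let $\Psi_\nu(\xi)=\int(1-\cos\xi y)\,\nu(dy)$. A pair $(\nu_0,\nu_1)$ has *gap* $t$ if $\Psi_{\nu_0}=\Psi_{\nu_1}$ on $[0,t]$. Its *separation* is

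$$D(\nu_0,\nu_1)=2\int_0^\infty\frac{\Psi_{\nu_0}(\xi)-\Psi_{\nu_1}(\xi)}{\xi^3}\,d\xi .$$

Let $\mathcal M_\alpha$ consist of the measures with $\nu(y,\infty)\le y^{-2\alpha}$ for all $y>0$. Define $\kappa_\alpha$ as the supremum of $D$ over pairs in $\mathcal M_\alpha$ with gap 1.

**Theorem I.3 (Exact minimax risk).** *Suppose $G$ is regularly varying at zero with index $-\alpha$, where $0<\alpha<1$. Then $0<\kappa_\alpha\le2^{1-2\alpha}(1-\alpha)^{-2}$, and*

$$R_n(f)\sim\frac{V(f)}n+\big[\kappa_\alpha\,\delta_nG(\delta_n)\big]^2,\qquad \delta_n=\frac1{4\alpha n\log n}.$$

The theorems give, for example:

| Envelope | Asymptotic value of $R_n(f)$ |
|---|---|
| $f_j=o(j^{-2}\log j)$, including the class of [1] | $V(f)/n$ |
| $f_j\sim aj^{-2}\log j$ | $\big(V(f)+a\kappa_{1/2}^2/4\big)/n$ |
| $f_j\sim aj^{-1/\alpha}$, $\ \frac12<\alpha<1$ | $\kappa_\alpha^2a^{2\alpha}(4\alpha n\log n)^{-2(1-\alpha)}$ |

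We use two standard facts about a function $\rho$ that is regularly varying at infinity with index $\alpha$ [24, Sec. 1.5]. First, $\rho(xt)/\rho(t)\to x^\alpha$ locally uniformly in $x>0$. Second, Potter's bound states that for each $\eta>0$, $\rho(xt)/\rho(t)\le2\max(x^{\alpha+\eta},x^{\alpha-\eta})$ once $t$ and $xt$ are large.

## II. Risk Analysis of the Corrected Estimator

Call $f$ *polynomial* if $\sum_jf_j^\beta<\infty$ for some $\beta\in(0,1)$. Then every moment of $\log p(X)$ is bounded on $\mathcal P(f)$, and $b(p)\le Cn^{\beta-1}$ there. The following result, proved in Section II-B, reduces the upper bounds to estimating $b(p)$.

**Proposition II.1 ($L_2$ risk).** *Let $f$ be polynomial, and let $\hat b\in[0,1]$ be a function of $\Phi_+$ and $(\Phi_m)_{1\le m\le\log^2n}$. Suppose $\mathbb P_p(|\hat b-b(p)|>B_n)\le n^{-2}$ on $\mathcal P(f)$ for large $n$. Then, uniformly on $\mathcal P(f)$,*

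$$\|\hat H+\hat b-H^*\|_2\le B_n+o(n^{-1/2}),\qquad \mathbb E[\hat H+\hat b-H(p)]^2\le\frac{V(p)}n+B_n^2+o\Big(\frac1n+B_n^2\Big).$$

### A. Bias

**Lemma II.2.** $|H(p)-\mathbb E\hat H-b(p)|\le3/n$.

*Proof.* The bias identity of [1], [5] reads

$$H(p)-\mathbb E\hat H=\sum_jp_j\sum_{k\ge n}\frac{(1-p_j)^k}k=\sum_jp_j\int_{p_j}^1(1-t)^{n-1}\frac{dt}t .$$

On $[0,1]$ we have $|(1-t)^{n-1}-e^{-nt}|\le t(1-t)^{n-1}+nt^2e^{-nt}$. Each integral therefore differs from $E_1(np_j)$ by at most $2/n+E_1(n)\le3/n$. ∎

Put $\omega(p)=\sum_j\min(1,np_j)$ and $\tau(p)=\sqrt{\omega(p)}\log^4n$. Call $q$ a *neighbor* of $p$ if $|\pi_m(p)-\pi_m(q)|\le\tau(p)$ for $1\le m\le\log^2n$.

**Lemma II.3.** *For $n$ larger than a universal constant, with probability at least $1-n^{-2}$, the set $\mathcal Q$ contains $p$ and consists of neighbors of $p$.*

*Proof.* Let $\bar\omega=\mathbb E\Phi_+\in[1,\omega(p)]$. Multinomial counts are negatively associated [25], so $Y=\#\{j:N_j\ge m\}$ satisfies Bernstein's inequality

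$$\mathbb P(|Y-\mathbb EY|\ge t)\le2\exp\{-t^2/(2\bar\omega+2t/3)\}.$$

Take $t=10\sqrt{\bar\omega}\log n$ and a union bound over $m\le\log^2n+1$. The total variation distance between $\mathrm{Bin}(n,x)$ and $\mathrm{Poi}(nx)$ is at most $x$ [26], so $|\mathbb E\Phi_m-\pi_m(p)|\le1$. With the required probability, therefore, $|\Phi_+-\bar\omega|\le t$ and $|\Phi_m-\pi_m(p)|\le2t+1$ for $m\le\log^2n$.

If $\bar\omega\ge400\log^2n$, then $\Phi_+\ge\bar\omega/2$. Otherwise $t\le200\log^2n$. In both cases $2t+1\le\sqrt{\Phi_+}\log^3n$, so $p\in\mathcal Q$. Finally, $\Phi_+\le11\bar\omega\log n$ gives $2\sqrt{\Phi_+}\log^3n\le\tau(p)$. ∎

Neighbors nearly agree on band-limited functions of $\sqrt{np_j}$. For $0<\epsilon\le\frac12$, put $b_\epsilon(p)=\sum_jp_jE_1(\epsilon np_j)$.

**Lemma II.4.** *Let $q$ be a neighbor of $p$. Let $F$ be an even entire function of exponential type at most $\sigma$, with $F(0)=0$ and $|F|\le M$ on $\mathbb R$. Then*

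$$\Big|\sum_je^{-\epsilon np_j}F(\sqrt{np_j})-\sum_je^{-\epsilon nq_j}F(\sqrt{nq_j})\Big|\le C_\epsilon M\tau(p)\,e^{\sigma^2/(8(1-\epsilon))},\tag{1}$$

$$|(b_\epsilon-b)(p)-(b_\epsilon-b)(q)|\le C_\epsilon\tau(p)/n.\tag{2}$$

*Proof.* Suppose $|g_m|\le\sqrt m(1-\epsilon)^m$. The neighbor condition for $m\le\log^2n$, and the bound $\pi_m\le n$ for larger $m$, give

$$\sum_{m\ge1}|g_m|\,|\pi_m(p)-\pi_m(q)|\le C_\epsilon\tau(p).$$

For (1), write $e^{(1-\epsilon)\lambda}F(\sqrt\lambda)=\sum_{m\ge1}g_m\lambda^m/m!$, so that the first sum in (1) equals $\sum_mg_m\pi_m(p)$. The Phragmén–Lindelöf theorem gives $|F(z)|\le Me^{\sigma|\operatorname{Im}z|}$ [21]. On $|\lambda|=r$ we have $\operatorname{Re}\lambda=r-2v^2$, where $v=|\operatorname{Im}\sqrt\lambda|$. Moreover,

$$\sigma v-2(1-\epsilon)v^2\le\frac{\sigma^2}{8(1-\epsilon)}.$$

Cauchy's estimate with $r=m/(1-\epsilon)$ now yields $|g_m|\le e\sqrt m(1-\epsilon)^mMe^{\sigma^2/(8(1-\epsilon))}$, as needed.

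For (2), we have $\lambda[E_1(\epsilon\lambda)-E_1(\lambda)]=\sum_{m\ge1}g_m\operatorname{poi}(m;\lambda)$ with $g_m=\int_\epsilon^1m(1-t)^{m-1}dt/t\le(1-\epsilon)^m/\epsilon$. ∎

These estimates lead to two bounds on the bias, both proved in Appendix A. In the first, $q$ need not belong to $\mathcal P(f)$. This is why $\tilde H$ needs no knowledge of the envelope.

**Proposition II.5 (Arbitrary envelopes).** *Let $0<\beta<1$, $\delta=1/(n\log n)$ and $n^{1/3}\le A\le n$. Suppose*

$$k\le A\big(1+\sqrt\delta\,S_k\big)^{2\beta}\quad\text{for all }k\ge1.\tag{3}$$

*If $n\ge n_0(\beta)$, then $b(p)-b(q)\le C_\beta A\delta$ for every $p\in\mathcal P(f)$ and every neighbor $q$ of $p$.*

**Proposition II.6 (Regular variation).** *In the setting of Theorem I.3,*

$$b(p)-b(q)\le(2\kappa_\alpha+o(1))\,\delta_nG(\delta_n),$$

*uniformly over $p,q\in\mathcal P(f)$ that are neighbors of a common member of $\mathcal P(f)$.*

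### B. Variance

The next lemma is a uniform counterpart of the oracle comparison in [1].

**Lemma II.7.** *For $0<\beta<1$, $\ \operatorname{Var}(\hat H-H^*)\le C_\beta n^{\beta-2}\sum_jp_j^\beta$.*

*Proof.* Let $Y=n(H^*-\hat H)$, and let $M$ count the other observations equal to $X_i$. Up to a function of those other observations, $Y$ equals $J(M)+1\{M\ge1\}-\log p(X_i)$. Also, $J(M)-\log(M+1)$ is within $1/(M+1)$ of Euler's constant. Hence there is a $Y_i$, not depending on $X_i$, with

$$|Y-Y_i|\le\Big|\log\frac{M+1}\lambda\Big|+\frac2{M+1},\qquad\lambda=np(X_i).$$

Given $X_i$, we have $\mathbb EM\le\lambda$ and $\mathbb E(M+1)^{-1}\le\min(1,1/\lambda)$. Since $\log^2x\le x-2+1/x$, the conditional second moment of $Y-Y_i$ is at most $C/\lambda$ for $\lambda\ge1$. For $\lambda<1$ it is at most $C(1+\log^2\lambda)$. Both bounds are at most $C_\beta\lambda^{\beta-1}$. Now apply the Efron–Stein inequality $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$ [27, Thm. 3.1]. ∎

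*Proof of Proposition II.1.* Lemmas II.2 and II.7 give $\|\hat H+b(p)-H^*\|_2=o(n^{-1/2})$. Also $\|\hat b-b(p)\|_2\le B_n+1/n$. This proves the first claim. For the second, it remains to bound the cross term between $Z=H^*-H(p)$ and $\hat b-b(p)$.

Let $\mathcal A=\{j:p_j\ge n^{-1/2}\}$. Let $\mathcal F$ be generated by the sample after all symbols of $\mathcal A$ are merged into one. Outside an event of probability $O(e^{-c\sqrt n})$, each symbol of $\mathcal A$ occurs more than $\log^2n$ times. Outside that event, $\hat b$ agrees with an $\mathcal F$-measurable variable in $[0,1]$. With $u_j=-\log p_j-H(p)$,

$$n\,\|\mathbb E[Z\mid\mathcal F]\|_2^2=\sum_{j\notin\mathcal A}p_ju_j^2+\frac1{p(\mathcal A)}\Big(\sum_{j\notin\mathcal A}p_ju_j\Big)^2 .$$

This tends to zero uniformly because $f$ is polynomial. By Cauchy–Schwarz, the cross term is $o(n^{-1/2}B_n+1/n)$. ∎

## III. Minimax Optimality

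The lower bounds perturb the frequent symbols along the efficient score, while hiding one of two configurations among the rare symbols. The two errors add. The proof is in Appendix B.

**Proposition III.1 ($L_2$-risk lower bound).** *Every envelope satisfies $\liminf nR_n(f)\ge V(f)>0$. Further, fix $\alpha,\epsilon\in(0,1)$ and $\gamma>0$. Along a sequence of $n$, let $\delta=1/(\gamma n\log n)$ and $k=n^{\alpha+o(1)}$, and let $\nu_0,\nu_1$ be measures, possibly depending on $n$, such that:*

- *(i) $\int(1+y^\ell)\,d\nu_i=O(1)$ for every $\ell\ge1$.*
- *(ii) The pair has gap 1, and its separation $D$ is bounded below by a positive constant.*
- *(iii) $k\,\nu_i(y,\infty)\le(1-\epsilon)G(\delta y^2)$ whenever $0<\delta y^2\le n^{-1/2}$.*
- *(iv) Either $\gamma>8\alpha$, or $\gamma>4\alpha$ and $G(x)=x^{-\alpha+o(1)}$ as $x\to0$.*

*Then $R_n(f)\ge(1-o(1))\,[v/n+(k\delta D)^2]$ along this sequence, for every $0<v<V(f)$.*

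From now on, fix an even smooth probability density $\hat\chi$ supported in $[-1,1]$ whose characteristic function $\chi$ is nonnegative. A convolution square will do. Then $0\le\chi\le1$, and $\chi$ decreases faster than every power.

**Proposition III.2.** *Suppose that integers $k=n^{\alpha+o(1)}$, with $0<\alpha<1$, satisfy $S_k^2\le n\log n$. Then (i)–(iv) can be met with $\gamma=8$, $\epsilon=\frac12$, and $D$ at least a universal positive constant.*

*Proof.* Let $z_j=\sqrt{f_j/\delta}$ and $2^L\le k<2^{L+1}$. Grouping indices dyadically gives $\sum_{l<L}1/z_{2^l}\le2\sqrt\delta S_k\le2$. Therefore

$$\varphi(y)=\cos(6y)\,\chi(y)\prod_{l=0}^{L-1}\frac{\sin(2y/z_{2^l})}{2y/z_{2^l}}$$

is the characteristic function of a smooth even density $w$ supported in $1\le|\xi|\le11$.

Let $\nu_0,\nu_1$ be the positive and negative parts of $-c_0\varphi(y)\,dy$ on $(0,\infty)$, where $c_0=1/(8\int_0^\infty\chi)$. Condition (i) follows from $|\varphi|\le\chi$. Fourier inversion gives $\Psi_{\nu_0}-\Psi_{\nu_1}=\pi c_0w$, so (ii) holds with $D\ge\pi c_0/11^3$.

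For (iii), let $g=G(\delta y^2)$, which is at least 1 for large $n$. If $2^l>g$, then $z_{2^l}\le y$, so the $l$th factor has modulus at most $\frac12$ on $[y,\infty)$. There are at least $L-\log_2g-1$ such factors. Hence $|\varphi|\le4g\chi/k$ on $[y,\infty)$, and $k\nu_i(y,\infty)\le g/2$. ∎

We can now characterize the parametric rate and the slower polynomial rates together.

**Theorem III.3.** *Let $\rho$ be regularly varying at infinity with index $\alpha\in[\frac12,1)$. For an arbitrary envelope, put*

$$r_n=\frac{\rho(n\log n)}{n\log n},\qquad\Theta=\limsup_{k\to\infty}\frac k{\rho(S_k^2)}.$$

- *(a) If $\Theta<\Theta'<\infty$, then $f$ is polynomial, and Proposition II.1 applies to $\tilde H$ with $B_n=C_\alpha\Theta'r_n$.*
- *(b) If $0<\Theta'<\Theta$ and $0<v<V(f)$, then $R_n(f)\ge(1-o(1))[v/n+c\,\Theta'^2r_n^2]$ along a sequence of $n$, with $c$ universal.*

*In particular, if $r_n\gtrsim n^{-1/2}$, then $R_n(f)=O(r_n^2)$ if and only if $\Theta<\infty$, and $\tilde H$ then attains this rate.*

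*Proof.* (a) Let $\beta=(1+\alpha)/2$. We have $S_k\to\infty$, and $k\le\Theta'\rho(S_k^2)\le CS_k^{2\beta}$ for large $k$. Since $S_k\le J(k)/\sqrt{f_k}$, it follows that $f_k=O(k^{-1/\beta}\log^2k)$. Thus $f$ is polynomial.

With $\delta=1/(n\log n)$, Potter's bound gives $\rho(S_k^2)\le2\rho(1/\delta)\max(1,\delta S_k^2)^\beta$ for large $k$ and $n$. So (3) holds for large $n$ with $A=2\Theta'\rho(1/\delta)=n^{\alpha+o(1)}$; the finitely many remaining $k$ are covered because $A\to\infty$. On the event of Lemma II.3, Proposition II.5 gives

$$b(p)-C_\beta A\delta\le\inf_{q\in\mathcal Q}b(q)\le b(p)\le1.$$

(b) There are arbitrarily large $k_*$ with $k_*\ge\Theta'\rho(S_{k_*}^2)$. For each, take the least $n$ with $n\log n\ge S_{k_*}^2$, and put $k=\lfloor\Theta'\rho(S_{k_*}^2)\rfloor$. Then $S_k^2\le n\log n$ and $k/(n\log n)\sim\Theta'r_n$. Apply Propositions III.2 and III.1. ∎

*Proof of Theorem I.1.* Take $\rho(t)=\sqrt{t\log t}$, so that $r_n\sim n^{-1/2}$. Then

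$$\Theta^2=\limsup_k\frac{k^2}{2S_k^2\log S_k}=\frac{\Gamma(f)}2.$$

Indeed, consider a subsequence on which $\log S_k/\log k$ converges in $[0,\infty]$. If the limit is 1, replacing $\log S_k$ by $\log k$ changes nothing asymptotically. Otherwise both expressions tend to zero, or both tend to infinity. The theorem now follows from Theorem III.3, Proposition II.1 and the first assertion of Proposition III.1. Note that $V(f)<\infty$ when $f$ is polynomial. ∎

For the exact constant we need three facts about $\mathcal M_\alpha$. First, $1-\cos u\le\min(2,u^2/2)$ gives

$$\Psi_\nu(\xi)\le\int_0^{2/\xi}\xi^2y\,\nu(y,\infty)\,dy\le\frac{2^{1-2\alpha}}{1-\alpha}\,\xi^{2\alpha}.\tag{4}$$

Second, the map $y\mapsto ty$ takes a pair in $\mathcal M_\alpha$ with gap $t\le1$ to a pair in $\mathcal M_\alpha$ with gap 1, and multiplies its separation by $t^2$. Hence

$$D\le\kappa_\alpha/t^2\quad\text{for pairs with gap }t.\tag{5}$$

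The third fact is proved in Appendix B.

**Lemma III.4.** *The supremum defining $\kappa_\alpha$ is unchanged if it is restricted to finite measures with all moments finite.*

*Proof of Theorem I.3.* The upper bound on $\kappa_\alpha$ follows from (4). For positivity, take a small multiple of the pair in Proposition III.2 with the product omitted.

For the upper bound on the risk, let $\hat b$ be the midpoint of the infimum and supremum of $b$ over $\mathcal Q\cap\mathcal P(f)$. Truncate it at 1, and set it to zero if the set is empty. By Lemma II.3 and Proposition II.6, Proposition II.1 applies with $B_n=(\kappa_\alpha+o(1))\delta_nG(\delta_n)$.

For the lower bound, fix a small $\epsilon$ and a pair from Lemma III.4 with $D>\kappa_\alpha-\epsilon$. Take $\gamma=4\alpha+\epsilon$ and $k=(1-2\epsilon)G(\delta)$. Only (iii) needs checking. Choose $y_0<1<y_1$ so that both total masses are at most $y_0^{-2\alpha}$, and $\nu_i(y,\infty)\le\frac12y^{-2}$ for $y\ge y_1$.

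- On $[y_0,y_1]$, (iii) follows from the uniform convergence $G(\delta y^2)/G(\delta)\to y^{-2\alpha}$.
- Below $y_0$, it follows from the monotonicity of $G$.
- Above $y_1$, it follows from Potter's bound $G(\delta y^2)\ge\frac12y^{-2}G(\delta)$.

Finally, $\delta G(\delta)\sim(4\alpha/\gamma)^{1-\alpha}\delta_nG(\delta_n)$. Apply Proposition III.1, then let $\epsilon\downarrow0$ and $v\uparrow V(f)$. ∎

## IV. Semiparametric Efficiency

The efficient influence function of entropy is $-\log p(x)-H(p)$. An estimator within $o_P(n^{-1/2})$ of $H^*$ is therefore efficient.

*Proof of Theorem I.2.* Statements 1 and 2 are equivalent by Theorem I.1.

Suppose $\Gamma(f)=0$. Theorem III.3(a), with $\rho(t)=\sqrt{t\log t}$, applies for every $\Theta'>0$. Hence $\sup_pn\mathbb E(\tilde H-H^*)^2\to0$. The third absolute moments of $\log p(X)$ are bounded on $\mathcal P(f)$, so the central limit theorem for $H^*$ holds uniformly in the bounded Lipschitz metric. This proves 3.

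Conversely, suppose that 3 holds and $\Gamma(f)>0$. Take the sequence from Theorem III.3(b) and the two priors of Appendix B, with $\theta=0$. The two laws of the data have total variation distance tending to zero. By (11), there are $d>0$ and centers $c_n$ such that, under prior $i$ and with probability tending to one,

$$p\in\mathcal P(f)\quad\text{and}\quad(-1)^i\sqrt n\,[H(p)-c_n]\ge d.$$

Let $Z$ be standard normal. Statement 3 implies

$$\liminf_n\,(-1)^i\,\mathbb E_i\tanh\big(\sqrt n[\check H-c_n]\big)\ge\min_{0\le v\le V(f)}\mathbb E\tanh(\sqrt vZ+d)>0 .$$

The two expectations thus stay apart, which contradicts the convergence in total variation. ∎

## V. Comparison with Pointwise Tail Conditions

The inequality $S_k\le J(k)/\sqrt{f_k}$ and direct summation give

$$\limsup_k\frac{k^2f_k}{\log^3k}\le\Gamma(f)\le\limsup_k\frac{k^2f_k}{\log k}.$$

So $f_k=O(k^{-2}\log k)$ is sufficient for the rate $1/n$, and $f_k=O(k^{-2}\log^3k)$ is necessary. Neither exponent of the logarithm can be improved. For the first, $f_k\sim ak^{-2}\log k$ has $\Gamma(f)=a$, and any higher power of the logarithm gives $\Gamma(f)=\infty$.

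For the second, let $k_i=2^{2^i}$ and $0\le t\le3$. Set $f_1=f_2=1$ and

$$f_j=k_i^{-2}\log^tk_i\qquad(k_{i-1}<j\le k_i).$$

Then $S_{k_i}\sim\frac12k_i(\log k_i)^{1-t/2}$. Since $S_k$ is concave on each block, $S_k\gtrsim k(\log k)^{1-t/2}$ throughout. Hence $\Gamma(f)=0$ for $t<3$, and $0<\Gamma(f)<\infty$ for $t=3$.

The correction matters even inside the class of [1]. If $p_{(j)}\sim aj^{-2}$, a Riemann sum gives

$$\sqrt n\,b(p)\to\frac{\sqrt a}2\int_0^\infty t^{-1/2}E_1(t)\,dt=\sqrt{\pi a}.$$

By Lemmas II.2 and II.7, $n$ times the mean squared error of $\hat H$ tends to $V(p)+\pi a$. For $\tilde H$ the limit is $V(p)$.

## VI. Conclusion and Future Work

The sum $S_k$ decides whether an envelope permits the parametric rate, efficiency, or a given slower polynomial rate. Under regular variation, the minimax risk is also determined to first order.

Some questions remain. We have no closed form for $\kappa_\alpha$, and the estimator attaining it uses $f$, unlike $\tilde H$. Theorem I.3 does not cover the index $\alpha=1$. The tolerance in $\mathcal Q$ was chosen for the asymptotic proofs, and we make no claim about performance at moderate sample sizes.

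## Appendix A: Bias Analysis and Technical Lemmas

For any $\delta>0$, write $y_j=\sqrt{p_{(j)}/\delta}$. Substituting $t=\epsilon n\delta(y_j^2+s^2)$ in the definition of $E_1$ gives

$$b_\epsilon(p)=\delta\int_0^\infty U_p(s)\,e^{-\epsilon n\delta s^2}\,2s\,ds,\qquad U_p(s)=\sum_j\frac{y_j^2}{y_j^2+s^2}\,e^{-\epsilon np_{(j)}}.\tag{6}$$

The next two lemmas assume the hypotheses of Proposition II.5, and their constants depend only on $\beta$. For $s>0$, put

$$K=K(s)=\sum_j\frac{y_j^2}{y_j^2+s^2},\qquad u_j=\min(1,s/y_j),\qquad W=W(s)=\sum_{j\le K}\frac{u_j}j .$$

**Lemma A.1.** $K\le CA\,[(1+W)(1+1/s)]^{2\beta}$.

*Proof.* We may assume $K\ge1$. For $0<t\le1$, let $k(t)=\#\{j:y_j>ts\}$. Each index counted contributes at least $t^2/2$ to $K$, so $k(t)\le2K/t^2$. Each also satisfies $1/y_j\le u_j/(ts)$. Since $p_{(j)}\le f_j$,

$$\sqrt\delta\,S_{k(t)}\le\frac1{ts}\sum_{j\le k(t)}\frac{u_j}j\le\frac{W+2+2\log(1/t)}{ts}.$$

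Insert this in (3), and use $K\le\sum_j\min(1,y_j^2/s^2)=\int_0^1k(t)\,2t\,dt$. The integral converges because $\beta<1$. ∎

The main step constructs a function of small type that is large at $is$. It may be large on the real line only where few of the $y_j$ lie.

**Lemma A.2.** *For $n\ge n_0(\beta)$ and every $s>0$, there is an even entire function $T$, real on $\mathbb R$ and of exponential type at most $\frac15$, such that $T(is)\ge\frac12$, $\ \sup_{\mathbb R}T^2\le e^2n^{1/20}$, and*

$$\frac1{T(is)^2}\sum_j\frac{y_j^2}{y_j^2+s^2}\,T(y_j)^2\le CA\,(1+1/s)^{1+\beta}e^{-s/5}.\tag{7}$$

*Proof.* Let $Q=K/A$, and let $C_0$ be a large constant. If $Q\le C_0(1+1/s)^{1+\beta}$, take $T(y)=\cos(y/10)$.

Otherwise $Q>C_0$ and $1+1/s\le Q^{1/(1+\beta)}$. Lemma A.1 then gives

$$1+W\ge c\,Q^{(1-\beta)/(2+2\beta)}.\tag{8}$$

Since $W\le1+\log n+\log Q$, this forces $Q\le n$ for large $n$. Thus $K\le n^2$.

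*Choice of scales.* Put

$$B=Q^{24},\qquad j_l=\lceil KB^{-l}\rceil,\qquad L_1=\Big\lfloor\frac{\log K}{\log B}\Big\rfloor,\qquad L_0=\Big\lfloor\frac{\log K}{20\log B}\Big\rfloor .$$

The sequence $u_j$ is nondecreasing, and $L_1+1\le20(L_0+1)$. Hence

$$W\le1+\int_1^Ku_{\lceil t\rceil}\frac{dt}t\le1+\log B\sum_{l=0}^{L_1}u_{j_l}\le1+480\log Q\,\Big(1+\sum_{l=1}^{L_0}u_{j_l}\Big).$$

By (8), the last sum exceeds $4\log Q$ if $C_0$ is large. Choose $L\le L_0$ with

$$\Sigma:=\sum_{l=1}^Lu_{j_l}\in[4\log Q,\ 4\log Q+1].$$

For $1\le l\le L$, let $z_l$ be the least element of $\{s,2s,4s,\dots\}$ that is at least $y_{j_l}$. Then $u_{j_l}/2\le s/z_l\le u_{j_l}$.

*Construction.* Let $a=Q^2$ and $e_r(v)=\sum_{m=0}^rv^m/m!$. For each value $z$ that occurs $d=d(z)\ge1$ times among the $z_l$, define

$$P_z(y)=e_{2d}\Big(-\frac{i\,d\,a}3\sin\frac y{az}\Big).$$

Set

$$P(y)=e^{-iy/10}\prod_zP_z(y),\qquad T(y)=\frac{P(y)+P(-y)}2 .$$

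On $\mathbb R$ we have $T=\operatorname{Re}P$. Because $1/s\le Q$, the type of $T$ is at most

$$\frac1{10}+\sum_{l=1}^L\frac2{az_l}\le\frac1{10}+\frac{2\Sigma}Q\le\frac15$$

for large $C_0$.

*Value at $is$.* For $v\ge0$ we have $\sinh v\ge v$ and $e_r(v)\ge(1+v/r)^r$. Since $s\le z$,

$$P_z(is)\ge\Big(1+\frac s{6z}\Big)^{2d}\ge e^{ds/(4z)}.$$

Truncated exponentials of even degree are positive on $\mathbb R$, so $P(-is)>0$. Therefore

$$T(is)\ge\tfrac12e^{s/10+\Sigma/8}\ge\tfrac12\sqrt Q\,e^{s/10}.\tag{9}$$

*Values on $\mathbb R$.* For real $v$, Taylor's theorem gives $|e_r(iv)|\le1+(e|v|/(r+1))^{r+1}$. Hence

$$|P_z(y)|\le1+\big(\tfrac12\min(|y|/z,\,a)\big)^{2d+1}.$$

This is at most $1+|y|/(2z)$ when $z\ge|y|$, and it is always at most $a^{3d}=B^{d/4}$. The distinct scales are dyadic, so the factors with $z\ge|y|$ have product at most $e$. Consequently

$$T(y)^2\le e^2B^{N(y)/2},\qquad N(y)=\#\{l:z_l<|y|\}.$$

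Since $N(y)\le L_0$, we obtain $T^2\le e^2K^{1/40}\le e^2n^{1/20}$.

If $z_l<y_j$, then $y_{j_l}<y_j$, so $j<j_l$ and hence $j<KB^{-l}$. It follows that $B^{N(y_j)}\le\max(1,K/j)$. The sum in (7) is therefore at most

$$e^2\Big(K+\sum_{j\le K}\sqrt{K/j}\Big)\le3e^2AQ.$$

Together with (9), this proves (7). ∎

*Proof of Proposition II.5.* Take $\epsilon=\frac12$. Since $K(1)\le n\log n$, we have $W(1)\le C\log n$. Lemma A.1 gives $\omega(p)\le2K(1)\le CA\log^2n$, so $\tau(p)\le C\sqrt A\log^5n$.

For fixed $s$, let

$$F(y)=\frac{y^2}{y^2+s^2}\Big(1-\frac{T(y)^2}{T(is)^2}\Big).$$

The poles at $\pm is$ cancel. Thus $F$ is even and entire, has type at most $\frac25$, vanishes at zero, and is $O(n^{1/20})$ on $\mathbb R$. Apply (1) to $z\mapsto F(z\sqrt{\log n})$, for which $e^{\sigma^2/4}=n^{1/25}$.

The remainder $y^2/(y^2+s^2)-F(y)$ is nonnegative on $\mathbb R$. We may therefore discard it for $q$, and bound it by (7) for $p$:

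$$U_p(s)-U_q(s)\le CA(1+1/s)^{1+\beta}e^{-s/5}+Cn^{9/100}\tau(p).$$

Integrate as in (6). The first term is integrable against $s\,ds$ because $\beta<1$. Using also (2),

$$b(p)-b(q)\le C\delta\big(A+n^{9/100}\sqrt A\log^6n\big)\le CA\delta,$$

where the last step uses $A\ge n^{1/3}$. ∎

*Proof of Proposition II.6.* Fix $\epsilon\in(0,\frac12]$ and any sequence of admissible pairs $p,q$. Let $\delta=\delta_n$ and $k=G(\delta)=n^{\alpha+o(1)}$. For every $\beta\in(\alpha,1)$ we have $\omega\le n^\beta\sum_jf_j^\beta$ on $\mathcal P(f)$. Hence $\tau\le n^{\alpha/2+o(1)}$ there, and by (2) we may replace $b$ by $b_\epsilon$.

Let $\nu_p$ put mass $k^{-1}e^{-\epsilon np_{(j)}}$ at each $y_j>0$, and define $\nu_q$ likewise. Insert the identity

$$\frac{y^2}{y^2+s^2}=s\int_0^\infty e^{-s\xi}(1-\cos\xi y)\,d\xi$$

in (6). This gives

$$\frac{b_\epsilon(p)-b_\epsilon(q)}{k\delta}=\int_0^\infty(\Psi_{\nu_p}-\Psi_{\nu_q})(\xi)\,w_n(\xi)\,d\xi,\qquad w_n(\xi)=\int_0^\infty2s^2e^{-s\xi-\epsilon n\delta s^2}ds.\tag{10}$$

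Here $w_n(\xi)\le\min(4\xi^{-3},C\log^{3/2}n)$ and $w_n(\xi)\to4\xi^{-3}$.

For $\xi\le1-\epsilon$, apply (1) through the common member of $\mathcal P(f)$, with $F(z)=1-\cos(\xi z\sqrt{4\alpha\log n})$. We obtain

$$|\Psi_{\nu_p}(\xi)-\Psi_{\nu_q}(\xi)|\le n^{-\alpha/2+\alpha(1-\epsilon)/2+o(1)}=n^{-\alpha\epsilon/2+o(1)}.$$

This range therefore contributes $o(1)$ to (10).

For the remaining range, note that $\nu_p(y,\infty)\le G(\delta y^2)/G(\delta)$. The right side tends to $y^{-2\alpha}$, and by Potter's bound it is at most $2\max(1,y^{-2\beta})$. So the measures $\min(1,y^2)\nu_p(dy)$ are bounded and tight on $(0,\infty)$, and the same holds for $q$.

Along a subsequence, these measures converge weakly to $\min(1,y^2)\nu_0$ and $\min(1,y^2)\nu_1$, with $\nu_0,\nu_1\in\mathcal M_\alpha$. The functions $\Psi$ converge pointwise, so the limiting pair has gap $1-\epsilon$. The first inequality in (4) bounds them by $C\xi^{2\beta}$ for $\xi\ge\frac12$. By dominated convergence and (5), the quantity (10) tends to $2D(\nu_0,\nu_1)\le2\kappa_\alpha/(1-\epsilon)^2$. The sequence and $\epsilon$ were arbitrary, so the claim follows. ∎

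## Appendix B: Lower Bound Proofs

*Proof of Proposition III.1.* Put $n'=n+n^{2/3}$, $\ \sigma^2=1/(n'\delta)\sim\gamma\log n$, $\ \mu=\nu_0-\nu_1$, and $\Delta=k\delta D=n^{\alpha-1+o(1)}$. Fix $\eta>0$, small in terms of $\alpha$ and $\gamma$.

*Step 1: Frequent symbols.* Normalize an initial segment of $f$ whose sum exceeds 1. This gives a distribution $g$ on at least two points with $g_j<f_j$. A small perturbation of $g$ is nonuniform, so $V(f)>0$.

Given $v<V(f)$, take a ranked $p\in\mathcal P(f)$ with $V(p)>v$. Mix in a small multiple of $g$, truncate far out, and renormalize. By Fatou's lemma, $V(p)=\frac12\sum_{i,j}p_ip_j\log^2(p_i/p_j)$ is lower semicontinuous. We thus obtain a fixed $p^*$ on $\{1,\dots,j_0\}$ with $0<p_j^*<f_j$ and $V^*:=V(p^*)>v$.

For $|\theta|\le\theta_0$, define the weights

$$w_j=p_j^*\Big(1+\frac\theta{\sqrt n}\big[-\log p_j^*-H(p^*)\big]\Big),\qquad j\le j_0.$$

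For large $n$ they lie in $(0,f_j)$ and sum to 1. Their entropy is $H_\theta=H(p^*)+\theta V^*/\sqrt n+O(1/n)$.

*Step 2: Rare symbols.* Let $x_n=n^\eta/n'$. Let $\Lambda_i$ be the image of $k\nu_i$ under $y\mapsto\delta y^2$, restricted to $(0,x_n]$. By (i), the restriction changes each integral below by less than any power of $1/n$.

In the second case of (iv), add to both measures a mass $n^{\alpha-3\eta}$ at each point $m/n'$ with $1\le m\le8n^\eta$. The added total is $O(n^{\alpha-2\eta})=o(G(8x_n))$. In either case, (iii) gives

$$\Lambda_i(x,\infty)\le(1-\epsilon/2)\,G(x)\qquad(x>0).$$

Under prior $i$, give $n^2$ further symbols i.i.d. weights with law $\Lambda_i/n^2$, the remaining probability being placed at zero. Let $M$ be the sum of these weights, and let $Y$ be the sum of $w\log(1/w)$ over them. Set $p=w/(1+M)$.

We have $p\in\mathcal P(f)$ unless, for some $r\ge1$, at least $r$ rare weights exceed $f_{j_0+r}$. This requires $f_{j_0+r}<8x_n$, so the least possible $r$ tends to infinity. The number of such weights is binomial with mean at most $(1-\epsilon/2)(j_0+r)$. Chernoff's inequality bounds the probability for each $r$ by $e^{-c_\epsilon r}$. Hence $p\in\mathcal P(f)$ with probability tending to one.

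*Step 3: Entropy.* The gap gives $\int y^2d\mu=\Psi_\mu''(0)=0$. For an absolute constant $c_1$,

$$\int_t^\infty\frac{1-\cos\xi y}{\xi^3}\,d\xi=y^2\Big[\frac12\log\frac1{ty}+c_1+O(t^2y^2)\Big].$$

Integrating against $\mu$ and letting $t\to0$ yields $\int y^2\log(1/y^2)\,d\mu=2D$. Therefore

$$\mathbb E_0M-\mathbb E_1M=o(\Delta),\qquad\mathbb E_0Y-\mathbb E_1Y=(2+o(1))\Delta.$$

The means of $M$ and $Y$ are at most $n^{\alpha+\eta-1+o(1)}=o(1)$. Their variances are at most $n^{\alpha+2\eta-2+o(1)}=o(\Delta^2)$. Since $H(p)=\log(1+M)+(H_\theta+Y)/(1+M)$, there are constants $c_n$ such that, under prior $i$ and uniformly in $\theta$,

$$H(p)=c_n+\frac{\theta V^*}{\sqrt n}+(-1)^i\Delta+o_P(n^{-1/2}+\Delta).\tag{11}$$

*Step 4: Indistinguishability.* Observe independent counts $\mathrm{Poi}(n'w_j)$, and put $a_i(m)=\int\operatorname{poi}(m;n'x)\,\Lambda_i(dx)$.

For $m\ge1$, let $\phi_m(z)=e^{-z^2}z^{2m}/m!$. Then

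$$|\phi_m(x+it)|=e^{2t^2}\operatorname{poi}(m;x^2+t^2),\qquad\int_{\mathbb R}\operatorname{poi}(m;x^2+t^2)\,dx\le2+\int_0^\infty\operatorname{poi}(m;\lambda)\,d\lambda=3 .$$

Shifting the contour to $t=\xi/4$ shows that the Fourier transform satisfies $|\hat\phi_m(\xi)|\le3e^{-\xi^2/8}$. Since $\phi_m(0)=0$, Fourier inversion and the gap give

$$\int\phi_m(y/\sigma)\,\mu(dy)=-\frac1\pi\int_\sigma^\infty\hat\phi_m(\xi)\,\Psi_\mu(\xi/\sigma)\,d\xi=O(e^{-\sigma^2/8}).$$

Thus $|a_0(m)-a_1(m)|\le n^{\alpha-\gamma/8+o(1)}$, uniformly in $m\ge1$.

Consider $\sum_{m\ge1}(\sqrt{a_0(m)}-\sqrt{a_1(m)})^2$.

- The terms with $m>8n^\eta$ total at most $Ck\,\mathbb P(\mathrm{Poi}(n^\eta)>8n^\eta)=o(1)$.
- In the first case of (iv), the other terms total at most $n^{\alpha-\gamma/8+\eta+o(1)}$.
- In the second case, the added masses give $a_i(m)\ge n^{\alpha-4\eta}$ for $m\le8n^\eta$. Those terms then total at most $n^{\alpha-\gamma/4+5\eta+o(1)}$.

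For small $\eta$, the sum tends to zero. By subadditivity, the squared Hellinger distance between the two laws of the rare counts is at most this sum plus $O(n^{2\alpha-2+o(1)})$, the last term coming from zero counts. Their total variation distance therefore tends to zero.

*Step 5: Risk.* Draw $i$ uniformly from $\{0,1\}$. Independently, draw $\theta$ from the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$, whose Fisher information is $\pi^2/\theta_0^2$. With probability tending to one there are at least $n$ observations. Given the weights and this event, the first $n$ observations in a random order are i.i.d. from $p$. Apply any estimator $\check H$ to them.

Let $s_n=n^{-1/2}+\Delta$ and $t=\theta V^*/\sqrt n+(-1)^i\Delta$, so that $|t|\le Cs_n$. Let $Z$ be $\check H-c_n$ clipped to $[-Cs_n,Cs_n]$, or zero if there are too few observations. By (11),

$$\|Z-t\|_2\le\sup_{p\in\mathcal P(f)}\|\check H-H(p)\|_2+o(s_n).$$

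By Step 4, drawing the rare counts from prior 0 regardless of $i$ changes $\mathbb E(Z-t)^2$ by $o(s_n^2)$. After this change, $(Z,\theta)$ is independent of $i$, so

$$\mathbb E(Z-t)^2=\mathbb E(Z-\theta V^*/\sqrt n)^2+\Delta^2 .$$

The Fisher information of the counts about $\theta$ tends uniformly to $V^*$. The van Trees inequality [28] bounds the Bayes squared error for $\theta$ below by the reciprocal of the mean Fisher information plus the prior information. The first term on the right is therefore at least

$$\frac{(V^*)^2}{n\,(V^*+\pi^2/\theta_0^2+o(1))},$$

which exceeds $v/n$ when $\theta_0$ is large. This proves the second assertion. Omitting the rare symbols, so that $\Delta=0$, proves the first. ∎

*Proof of Lemma III.4.* Start with a pair in $\mathcal M_\alpha$ with gap 1, and multiply both measures by $\chi(ty)$. They remain in $\mathcal M_\alpha$, and their moments of order at least 2 become finite. The function $\Psi_\nu$ is replaced by

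$$\int\hat\chi(u)\,[\Psi_\nu(\xi+tu)-\Psi_\nu(tu)]\,du,$$

so the new pair has gap $1-t$. By (4) and dominated convergence, its separation tends to the original one as $t\to0$. Rescale as in (5) to restore gap 1.

It remains to make the total masses finite. Let $\mu_0$ be the restriction of $\nu_0-\nu_1$ to $(0,y_0]$, where $y_0\le1$. Put $\eta=\int_{(0,y_0]}y^2\,d(\nu_0+\nu_1)$, which tends to zero with $y_0$. On $[-2,2]$, the function $\Psi_{\mu_0}$ and each of its derivatives are $O(\eta)$.

Fix an even smooth cutoff $\zeta$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Define

$$h(y)=-\frac2\pi\int_0^\infty\zeta(\xi)\Psi_{\mu_0}(\xi)\cos(\xi y)\,d\xi .$$

Then $|h(y)|\le C_\ell\,\eta(1+y)^{-\ell}$ for every $\ell$, and Fourier inversion gives $\Psi_{h\,dy}=\zeta\Psi_{\mu_0}$. Replace the pair by

$$\nu_0|_{(y_0,\infty)}+h^+dy,\qquad\nu_1|_{(y_0,\infty)}+h^-dy .$$

These measures are finite and have all moments. The difference $\Psi_{\nu_0}-\Psi_{\nu_1}$ changes by $-(1-\zeta)\Psi_{\mu_0}$. The gap is therefore preserved, and by (4) the separation converges as $y_0\to0$. Dividing both measures by $1+C\eta$ returns them to $\mathcal M_\alpha$. ∎
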